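\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ve}{\varepsilon}

\title{Removing Pure Noise from Concurrent Time Series:\\ A Short Proof of the Oracle Property of Maximum Autocorrelation Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series recorded side by side often share a few smooth signals that are hidden by noise. Haugen, Rajaratnam and Switzer showed that, in a signal-plus-noise model with $q$ signals, the first $q$ MAFs [Maximum Autocorrelation Factors] span the same space as the first $q$ factors of a CCA [Canonical Correlation Analysis] against the unobserved signals. We prove this theorem directly from the definitions, by one argument that serves both methods. If a combined series is correlated with a combination containing only noise, then regressing that combination out improves both criteria. The proof needs a dimension count and Pythagoras' theorem. It uses no eigenvalues, matrix square roots or changes of coordinates. It also covers white noise and signals whose lagged versions are not orthogonal.
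\end{abstract}

\section{Introduction and Preliminaries}

Suppose that $p$ concurrent time series $\bm Z(t)$ are noisy mixtures of $q\le p$ common signals, and that we wish to keep only $q$ linear combinations $\bm w'\bm Z(t)$. If the signals were observed, we could choose the combinations most correlated with them by CCA \citep{hotelling}. In practice the choice must be made from $\bm Z(t)$ alone.

\subsection{MAF - Maximum Autocorrelation Factors}

MAF \citep{switzer} chooses the combinations with the largest lag-one autocorrelation. Its connection with signal-to-noise ratios under proportional covariance models goes back to that report and to \citet{green}. The main theorem of \citet[Theorem 1]{hrs} allows each signal its own autocorrelation. It says that if all of these exceed the autocorrelation of the noise, then the first $q$ MAF and CCA coefficient vectors have the same span. They call this an ``oracle property''.

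Their proof, in their Appendix B, whitens the noise and treats the two methods separately. For MAF it compares two spectral decompositions. For CCA it passes through a chain of equivalent optimization problems to a third decomposition. Eigenvalues are also the usual means of separating signal from noise in related methods, such as MUSIC \citep{schmidt} and second-order source separation \citep{matilainen}.

We borrow instead a classical idea from estimation theory: an unbiased estimator of minimum variance must be uncorrelated with every unbiased estimator of zero \citep{lehmann,rao}. Here the combinations that contain no signal play the part of the estimators of zero. The theorem and this idea are both known. Our contribution is to prove the one by means of the other.

\subsection{An Illustration}
\label{sec:illustration}

Let $Z_1=f+\ve_1$ and $Z_2=\ve_2$. The signal $f$ has unit variance and autocorrelation $k_1$. The two noise series have unit variance and cross-correlation $\rho$ with $|\rho|<1$, and every combination of them has autocorrelation $k_\ve<k_1$. The series $Z_1-cZ_2$ contains the same signal for every $c$, and its variance is $V(c)=2-2c\rho+c^2$. Its autocorrelation and its squared correlation with $f$ are
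\[
k_\ve+\frac{k_1-k_\ve}{V(c)}\qquad\text{and}\qquad\frac{1}{V(c)}.
\]
Both are largest at $c=\rho$, which is exactly when $Z_1-cZ_2$ is uncorrelated with the pure noise series $Z_2$. The general proof repeats this observation once for each factor.

\subsection{Summary of results}

Section~\ref{sec:model} states the model, proves the theorem, and deduces that the leading MAFs are optimal regressors. No result from the works cited above is assumed. Section~\ref{sec:discussion} compares the argument with an eigenvalue approach. \citet{hrs} describe the factors in several ways, and Appendix~\ref{app:definitions} checks that their other descriptions are covered too.

\section{The signal-plus-noise model}
\label{sec:model}

\subsection{The model}

Following \citet[Section 2.3]{hrs}, let
\begin{equation}
\bm Z(t)=\bm B\bm F(t)+\bm\ve(t),
\end{equation}
where $\bm F(t)$ holds the $q$ signals and the $p\times q$ matrix $\bm B$ has columns $\bm b_1,\dots,\bm b_q$. The signals have covariance $\bm I$ and lag-one covariance $\diag(k_1,\dots,k_q)$, their moments being understood as time averages. The noise is uncorrelated with the signals, and has covariance $\bm\Sigma_\ve$ and lag-one covariance $k_\ve\bm\Sigma_\ve$. The covariance and lag-one covariance of $\bm Z(t)$ are therefore
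\begin{equation}
\label{eq:cov}
\bm\Sigma_Z=\bm B\bm B'+\bm\Sigma_\ve,\qquad
\bm\Sigma_{\delta Z}=\bm B\diag(k_1,\dots,k_q)\bm B'+k_\ve\bm\Sigma_\ve .
\end{equation}
We assume that $\bm\Sigma_Z$ is positive definite, and give $\R^p$ the inner product
\[
\langle\bm v,\bm w\rangle=\bm v'\bm\Sigma_Z\bm w=\Cov[\bm v'\bm Z(t),\bm w'\bm Z(t)].
\]
The norm $\|\cdot\|$ and orthogonality always refer to this inner product. The coefficient vectors of the pure noise combinations form the subspace
\[
N=\{\bm u\in\R^p:\bm B'\bm u=\bm 0\}.
\]

\subsection{MAF and CCA coefficient vectors}

For $\bm w\ne\bm 0$, the autocorrelation of $\bm w'\bm Z(t)$ and its largest squared correlation with a combination of the signals are
\begin{equation}
\label{eq:criteria}
r(\bm w)=\frac{\bm w'\bm\Sigma_{\delta Z}\bm w}{\|\bm w\|^2},\qquad
R^2(\bm w)=\max_{\bm c\neq\bm 0}\frac{(\bm c'\bm B'\bm w)^2}{\bm c'\bm c\,\|\bm w\|^2}
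=\frac{\sum_{i}(\bm b_i'\bm w)^2}{\|\bm w\|^2}.
\end{equation}
Both methods choose vectors $\bm w_1,\bm w_2,\dots$ one at a time. A vector is \emph{admissible} at step $j$ if it is nonzero and orthogonal to $\bm w_1,\dots,\bm w_{j-1}$. MAF takes $\bm w_j$ to be an admissible vector that maximizes $r$, and CCA takes one that maximizes $R^2$. Ties may be broken in any way.

\subsection{The oracle property}

\begin{thm}
\label{thm:main}
Suppose that $\min_i k_i>k_\ve$, and let $m=\operatorname{rank}\bm B$. Then the first $m$ MAF coefficient vectors and the first $m$ CCA coefficient vectors span the same $m$-dimensional space, namely $N^\perp$. This space is the range of $\bm\Sigma_Z^{-1}\bm B$, and also of $\bm\Sigma_\ve^{-1}\bm B$ when $\bm\Sigma_\ve$ is invertible.
\end{thm}

\begin{proof}
By \eqref{eq:cov} and \eqref{eq:criteria}, both $r-k_\ve$ and $R^2$ have the form
\begin{equation}
\label{eq:Q}
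Q(\bm w)=\frac{\sum_i d_i(\bm b_i'\bm w)^2}{\|\bm w\|^2},
\end{equation}
with $d_i=k_i-k_\ve>0$ for MAF and $d_i=1$ for CCA. In particular $Q>0$ outside $N$. Since $\dim N^\perp=m$, it suffices to show that the successive maximizers $\bm w_1,\dots,\bm w_m$ of $Q$, which are nonzero and orthogonal, lie in $N^\perp$.

Let $j\le m$ and suppose that $\bm w_1,\dots,\bm w_{j-1}\in N^\perp$. Write $\bm w_j=\bm v+\bm u$ with $\bm v\in N^\perp$ and $\bm u\in N$. As $j-1<m$, some vector of $N^\perp$ is admissible at step $j$, so $Q(\bm w_j)>0$ and hence $\bm v\neq\bm 0$. Both $\bm w_j$ and $\bm u$ are orthogonal to the earlier vectors, so $\bm v$ is admissible. Dropping $\bm u$ leaves the numerator of $Q$ unchanged, and therefore
\[
Q(\bm w_j)\ \ge\ Q(\bm v)\ =\ Q(\bm w_j)\,\frac{\|\bm v\|^2+\|\bm u\|^2}{\|\bm v\|^2}.
\]
Thus $\bm u=\bm 0$, which completes the induction.

Finally, every $\bm u\in N$ satisfies $\bm\Sigma_Z\bm u=\bm\Sigma_\ve\bm u$, so $\langle\bm\Sigma_Z^{-1}\bm b_i,\bm u\rangle$ and $\langle\bm\Sigma_\ve^{-1}\bm b_i,\bm u\rangle$ both equal $\bm b_i'\bm u=0$. The two ranges therefore lie in $N^\perp$, and each has dimension $m$.
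\end{proof}

\noindent\textit{Remark:} The case $m=q$ is Theorem 1 of \citet{hrs}. Their proof assumes independent columns of $\bm B$ and notes that otherwise $q$ is to be replaced by the rank, as it is here. If $m<q$, the vectors admissible after step $m$ lie in $N$, where both criteria are constant. The two methods then have the same possible continuations, and their first $q$ vectors have the same span if these ties are broken alike.

\medskip
The optimality of MAF in regression follows at once.

\begin{cor}
Under the hypothesis of Theorem~\ref{thm:main}, let $y(t)=\bm\alpha'\bm F(t)$. The least squares predictor of $y(t)$ from all $p$ series $\bm Z(t)$ is a linear combination of the first $m$ MAFs.
\end{cor}

\begin{proof}
Its coefficient vector is $\bm\Sigma_Z^{-1}\Cov[\bm Z(t),y(t)]=\bm\Sigma_Z^{-1}\bm B\bm\alpha$, which lies in $N^\perp$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

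MAF and CCA select the same space because both criteria divide a positive function of the signal content $\bm B'\bm w$ by the variance. For a given signal content, each method must therefore minimize the variance. The resulting space, the range of $\bm\Sigma_\ve^{-1}\bm B$, is familiar from the generalized least squares factor scores of \citet{bartlett}.

From \eqref{eq:Q} one could also finish with the standard signal subspace argument, as in \citet{schmidt}. One would diagonalize $\bm B\diag(d_i)\bm B'$ relative to $\bm\Sigma_Z$, identify the successive maximizers with the ordered eigenvectors, and count the nonzero eigenvalues. The single projection in our proof replaces these three steps.

The proof also needs fewer assumptions than the original. \citet{hrs} take $\bm\Sigma_{\delta Z}$ to be positive definite, which forces $k_\ve>0$ when $q<p$, and their argument divides by $k_\ve$. Here $k_\ve$ may have any sign, so white noise is included. They also neglect lagged correlations between different signals. If the signals have an arbitrary lag-one covariance $\bm K$, the MAF numerator in \eqref{eq:Q} becomes $\bm x'(\bm K-k_\ve\bm I)\bm x$ with $\bm x=\bm B'\bm w$. The proof is unchanged provided this is positive for all $\bm x\ne\bm 0$. The strict inequality cannot be dropped: with $k_1=k_\ve$ in Section~\ref{sec:illustration}, every combination is a leading MAF, while CCA still selects $Z_1-\rho Z_2$.

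Like the original theorem, ours concerns the model covariances. The behavior of their sample estimates is a separate question that we do not address.

\section*{Supplemental section}
\appendix
\section{Other descriptions of the coefficient vectors}
\label{app:definitions}

The proof of Theorem~\ref{thm:main} does not use this appendix. We check here that the theorem also applies to the two other descriptions of the factors in \citet{hrs}.

\medskip
\noindent\textbf{Eigenvectors:} They compute the CCA vectors as eigenvectors of $\bm\Sigma_Z^{-1}\bm B\bm B'$. Their MAF vectors are $\bm\Sigma_Z^{-1/2}$ times the eigenvectors of $\bm\Sigma_Z^{-1/2}\bm\Sigma_\Delta\bm\Sigma_Z^{-1/2}$, in increasing order of eigenvalue, where $\bm\Sigma_\Delta=2(\bm\Sigma_Z-\bm\Sigma_{\delta Z})$ is the covariance of the differenced series. In either case the output is a basis $\bm w_1,\dots,\bm w_p$, orthonormal for $\langle\cdot,\cdot\rangle$, with
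\[
\bm A\bm w_i=\lambda_i\bm\Sigma_Z\bm w_i,\qquad\lambda_1\ge\dots\ge\lambda_p,
\]
where $\bm A=\bm B\bm B'$ for CCA and $\bm A=\bm\Sigma_{\delta Z}$ for MAF. A vector admissible at step $j$ has the form $\sum_{i\ge j}c_i\bm w_i$. Its criterion value is $\sum_{i\ge j}\lambda_ic_i^2/\sum_{i\ge j}c_i^2\le\lambda_j$, with equality at $\bm w_j$. These vectors are therefore successive maximizers, and the theorem applies to them.

\medskip
\noindent\textbf{Orthogonality after whitening the noise:} In their Appendix B, orthogonality is imposed in coordinates where $\bm\Sigma_\ve=\bm I$. This amounts to taking $\bm\Sigma_\ve$ invertible and calling $\bm w\neq\bm 0$ admissible when $\bm w_i'\bm\Sigma_\ve\bm w=0$ for all $i<j$. The proof of Theorem~\ref{thm:main} holds with this meaning of admissible. The chosen vectors are still independent, and $j-1<m$ linear constraints still leave a nonzero vector of $N^\perp$. Finally $\bm v=\bm w_j-\bm u$ is still admissible, because $\bm w_i'\bm\Sigma_\ve\bm u=\langle\bm w_i,\bm u\rangle=0$ for $\bm w_i\in N^\perp$ and $\bm u\in N$.

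\end{document}
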